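# Sharp rates for concordance screening and concordance processes with left-truncated and right-censored survival data

Claude

*Autonomous unpublished manuscript*

**Keywords:** Bracketing entropy; C-index; Degenerate U-process; Minimax lower bound; Sure screening property

**Abstract.** Chen (2024) states a sure screening theorem for left-truncated and right-censored data at the rate $n^{-2/(2+\alpha)}$, where $\alpha$ is a bracketing entropy exponent. We determine how far this rate can be improved in two problems. The first is to screen $p$ covariates by their gain in C-index over a baseline risk score. We assume independent truncation and censoring, positivity, and hazards that are ordered with a linear margin by candidate scores having bounded densities. Gains of order $n^{-2/(2+\alpha)}+(\log p)/n$ then suffice for sure screening. For a worst-case class of scores, neither term can be improved when $\log p\le n$ and at most $p^{1-\varepsilon}$ covariates are retained. The second problem is to bound the Hoeffding remainder of the concordance process under bracketing entropy alone. Its worst-case order is exactly $n^{-2/(2+\alpha)}$ for general binary comparison rules. For comparisons induced by risk scores, it is exactly $n^{-1}$, $n^{-1}\log n$ or $n^{-2/(1+\alpha)}$, according as $\alpha<1$, $\alpha=1$ or $\alpha>1$.

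## 1. Introduction

Prevalent cohort studies produce left-truncated and right-censored (LTRC) data. Subjects are seen only if they survive until recruitment, and they may leave before failure. Hartman et al. (2023) constructed a weighted concordance index (C-index) for such data whose limit is free of the truncation and censoring distributions.

When covariates far outnumber subjects, an analysis often starts with feature screening (Fan and Lv, 2008). Ma et al. (2017) screened by the gradient of a smoothed C-index, and Chen (2024) extended that statistic to LTRC data. Screening in the presence of known risk factors was developed by Barut et al. (2016) and Hong et al. (2018).

The main theorem of Chen (2024) has an unusual form. Its deviation bound and its signal condition are stated at the rate $n^{-2/(2+\alpha)}$, with a tail exponent of order $n^{\alpha/(2+\alpha)}$. Both come from a U-process version of Lemma 5.13 of van de Geer (2000), which concerns bracketing entropy of order $\epsilon^{-\alpha}$ with $\alpha<2$. In that range the rate is faster than $n^{-1/2}$. However, the second exponent in Chen's bound (8) is of order $n^{(\alpha-2)/(2+\alpha)}$, so the bound tends to zero only if $\alpha>2$. This raises two questions. Can concordance screening attain the stated exponents? Does the structure of a C-index allow better ones under the same entropy condition?

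Theorem 3.1 answers the first question. Under a hazard ordering condition, screening by the gain in C-index over a baseline score attains both exponents for every $\alpha>0$, even with inconsistent weights. A lower bound for all screening rules shows that the resulting signal threshold is optimal in the worst case.

Theorems 3.2 and 3.3 answer the second question for the Hoeffding remainder, which is the error in linearizing the concordance process. For binary comparison rules its worst-case order is $n^{-2/(2+\alpha)}$. If the comparisons come from real-valued scores, the exponent improves to exactly $\min\{1,2/(1+\alpha)\}$, with a necessary logarithm at $\alpha=1$.

The closest earlier results on the remainder give the order $n^{-1}$ under uniform entropy or VC conditions (Nolan and Pollard, 1987; Sherman, 1994; Chen and Kato, 2020; Han, 2022). Bracketing under one distribution does not imply those conditions. Arcones and Giné (1993) obtained limit theorems under bracketing conditions. Clémençon et al. (2008) bounded the remainder in ranking problems by Rademacher chaoses, which they evaluated for VC classes. To our knowledge, the exact orders under bracketing entropy are new.

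We borrow several ideas. Fast ranking rates through the variance of the linear term are due to Clémençon et al. (2008), following the margin analysis of Mammen and Tsybakov (1999). The degeneracy of a concordance gain under the null appears, for parametric models, in Heller et al. (2017). We also use the truncated chaining of Ossiander (1987) and the second moment method for mixtures (Ingster and Suslina, 2003). Classes that fit the sample on tiny sets are in the spirit of the examples of Birgé and Massart (1993).

Section 2 gives the data structure and notation, and Section 3 states the results. Sections 4–6 contain the proofs, and Section 7 discusses their scope. Technical lemmas are in the Appendix.

## 2. Preliminary

### 2.1. Data structure

Let $\widetilde T$ be the lifetime, $\widetilde A$ the truncation time and $C\ge0$ the residual censoring time. In $\mathbf X=(X_{(0)},X_{(1)},\dots,X_{(p)})$, the first component is a baseline risk score and the others are to be screened. For the screening results we assume:

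(A1) $\widetilde A$, $C$ and $(\widetilde T,\mathbf X)$ are mutually independent.

This is stronger than conditional independence given $\mathbf X$. It is the setting in which weights estimated from the pooled sample are valid.

A subject is recruited if $\widetilde A\le\widetilde T$. We then observe $Z=(\mathbf X,A,Y,\Delta)$, where
$$A=\widetilde A,\qquad Y=\min(\widetilde T,A+C),\qquad \Delta=\mathbb I(\widetilde T\le A+C).$$
Let $Z_1,\dots,Z_n$, $n\ge2$, be independent with the law $P$ of a recruited subject, and let $P_n$ be their empirical measure. Primes denote independent copies. Fix a bounded window $\mathcal T=(\tau_{\rm A},\tau_{\rm C})$, and put $G(t)=\Pr(\widetilde A\le t\le\widetilde A+C)$.

### 2.2. Overview of concordance processes for LTRC

A *kernel* is a bounded measurable function of two observations. Write
$$U_nh=\frac1{n(n-1)}\sum_{i\ne j}h(Z_i,Z_j),\qquad \bar h(z)=\int\{h(z,z')+h(z',z)\}\,dP(z'),$$
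and $P^2h=Eh(Z,Z')$. The Hoeffding remainder is
$$R_nh=U_nh-P^2h-(P_n-P)\bar h=U_nh-P_n\bar h+P^2h. \tag{1}$$

For a weight $w$ and a score $f$, define
$$K_w(z,z')=w(y)\,\delta\,\mathbb I(y\in\mathcal T,\ a'\le y<y'),\qquad r_f(v,v')=\mathbb I\{f(v)>f(v')\}.$$
We write $K_1$ if $w\equiv1$, and $K_I$ if $w$ is the indicator of an interval $I$. With $V_k=(X_{(0)},X_{(k)})$, the target concordance and its estimator are
$$\mathcal C_k(f)=\Pr\{f(V_k)>f(V_k')\mid \widetilde T\in\mathcal T,\ \widetilde T<\widetilde T'\},\qquad \widehat{\mathcal C}_k(f)=\frac{U_n(K_{\widehat w}r_f)}{U_nK_{\widehat w}}.$$
The probability refers to the untruncated population, and $0/0=0$.

Let $\mathcal W$ consist of the functions $w\ge1$ on $\mathcal T$ whose supremum plus total variation is at most a constant $W$. We allow any data-dependent $\widehat w\in\mathcal W$. For example, let $\widehat G$ be computed from any estimated distributions of $\widetilde A$ and $C$. Its total variation is at most 2. For $0<b\le1$, the clipped weight $\max(\widehat G,b)^{-2}$ of the type used by Hartman et al. (2023) therefore lies in $\mathcal W$ with $W=5b^{-3}$.

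A bracket $[h^-,h^+]$ is the set of functions lying everywhere between its two ends, and its size is a norm of $h^+-h^-$. A class of kernels has *$L_q$ exponent $\alpha$* if, for some $\kappa$ and all $0<\epsilon\le1$, it is covered by at most $\exp(\kappa\epsilon^{-\alpha})$ brackets of $L_q(P^2)$ size at most $\epsilon$. Condition (A.1) of Chen (2024) is printed for the bracketing number itself. We follow van de Geer (2000) and bound its logarithm.

The classes in our theorems are taken countable. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants that depend only on the fixed quantities in the statement being proved.

## 3. Main results

### 3.1. Feature screening via the gain in C-index

For each $k$, let $\mathcal F_k$ be a class of scores containing the baseline score $f_0(x_0,x)=x_0$. Define
$$\Gamma_k=\sup_{f\in\mathcal F_k}\mathcal C_k(f)-\mathcal C_k(f_0),\qquad \widehat\Gamma_k=\sup_{f\in\mathcal F_k}\widehat{\mathcal C}_k(f)-\widehat{\mathcal C}_k(f_0).$$
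The active set is $\mathcal I=\{k\ge1:\Gamma_k>0\}$, and its estimate is $\widehat{\mathcal I}=\{k\ge1:\widehat\Gamma_k>\gamma_n\}$.

### 3.2. Sure screening property and its limit

We use two conditions, with positive constants $\alpha,\kappa,b$ common to all $k$.

(C1) The class $\{r_f:f\in\mathcal F_k\}$ has $L_2$ exponent $\alpha$, with constant $\kappa$.

(C2) We have $G\ge b$ on $\mathcal T$. Given $V_k=v$, the lifetime has a survivor function with $S_k(\tau_{\rm C}|v)\ge b$ and a hazard $\lambda_k(t|v)$ on $\mathcal T$. There is $f_k\in\mathcal F_k$ such that $f_k(V_k)$ has a density at most $1/b$ under $P$, and
$$\lambda_k(t|v)-\lambda_k(t|v')\ge b\{f_k(v)-f_k(v')\}\quad\text{if } t\in\mathcal T,\ f_k(v)>f_k(v').$$

For example, consider the additive hazard $\lambda_0(t)+X_{(0)}+\sum_l\psi_l(X_{(l)})$ with independent covariates. Suppose that the cumulative hazard at $\tau_{\rm C}$ and the density of $X_{(0)}$ are bounded, and that $\inf_{\mathcal T}G>0$. Then $\lambda_k(t|v)$ equals $x_0+\psi_k(x)$ plus a function of $t$. Hence (C2) holds whenever $\mathcal F_k$ contains $x_0+\psi_k(x)$. The screened covariates may be binary.

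**Theorem 3.1.** *Let $\alpha>0$ and $\zeta_n=n^{-2/(2+\alpha)}+(\log p)/n$. In (a) and (b), assume (A1), (C1) and (C2). The constants $L,Q_0,Q_1$ depend only on $\alpha,\kappa,b,W$ and $\mathcal T$.*

*(a) The probabilistic bound: Let $u\ge1$ and $\zeta=n^{-2/(2+\alpha)}+u/n$. With probability at least $1-pe^{-u}$,*
$$L^{-1}\Gamma_k-L\zeta\le\widehat\Gamma_k\le L\Gamma_k+L\zeta\qquad\text{for all }k. \tag{2}$$

*(b) The sure screening property: If $\gamma_n=Q_0\zeta_n$ and $\min_{k\in\mathcal I}\Gamma_k\ge Q_1\zeta_n$, then*
$$\Pr(\widehat{\mathcal I}=\mathcal I)\ge1-\exp\{-n^{\alpha/(2+\alpha)}\}.$$
*On this event, the $d$ largest statistics include $\mathcal I$ for every $d\ge|\mathcal I|$.*

*(c) The lower bound: Fix any laws of $\widetilde A$ and $C$ with $\inf_{\mathcal T}G>0$. There are a class $\mathcal F$ and constants $\kappa,b,Q_2>0$ with the following property. Let $n\ge2$ and $1\le d<p$, and let $\widetilde{\mathcal I}$ be any rule, possibly randomized, that retains at most $d$ covariates. Then some distribution satisfying (A1), (C1) and (C2), with every $\mathcal F_k=\mathcal F$, has a single active index $k$ and*
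$$\Gamma_k\ge Q_2\min\Big\{1,\ n^{-2/(2+\alpha)}+\frac{\log(p/d)}n\Big\},\qquad \Pr(k\in\widetilde{\mathcal I})\le\sqrt2\,(d/p)^{1/4}.$$

Thus $\zeta_n$ is the exact order of the worst-case threshold when $p\to\infty$, $\log p\le n$ and $d\le p^{1-\varepsilon}$ for a fixed $\varepsilon>0$. In this setting, signals of order $n^{-2/(2+\alpha)}$ suffice precisely when $\log p=O(n^{\alpha/(2+\alpha)})$. Remark 4.1 shows that the gradient signal of Chen (2024) admits no such result for $\alpha<2$.

### 3.3. Exact order of the remainder

Conditions (A1) and (C2) are not needed here, and the upper bounds hold for any $P$. The lower bounds hold under any *null design*. By this we mean that $P^2K_1>0$ and that some covariate $V$ is uniform on $(0,1]$ and independent of $O=(A,Y,\Delta)$.

For $1\le q<\infty$ and $\alpha>0$, put
$$\nu_n(q,\alpha)=\begin{cases}n^{-q/(q+\alpha)},&1/q+1/\alpha>1,\\ n^{-1/\alpha}\log n,&1/q+1/\alpha=1,\\ n^{-1/\alpha},&1/q+1/\alpha<1,\end{cases}\qquad \omega_n(\alpha)=\begin{cases}n^{-1},&\alpha<1,\\ n^{-1}\log n,&\alpha=1,\\ n^{-2/(1+\alpha)},&\alpha>1.\end{cases}$$

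**Theorem 3.2 (general kernels).**

*(a) The probabilistic bound: Let $\mathcal H$ be a class of kernels with values in $[-1,1]$ and $L_q$ exponent $\alpha$. For $u\ge1$, with probability at least $1-e^{-u}$,*
$$\sup_{h\in\mathcal H}|R_nh|\lesssim\nu_n(q,\alpha)+u/n.$$

*(b) The lower bound: Under any null design, there is a class $\mathcal R$ of $[0,1]$-valued functions $r(v,v')$ with $L_q$ exponent $\alpha$ such that, for all large $n$,*
$$E\sup_{r\in\mathcal R,\ \|r\|_2\le n^{-2}}|R_n(K_1r)|\gtrsim\nu_n(q,\alpha).$$
*There is also a $\{0,1\}$-valued class for which this holds with $n^{-q/(q+\alpha)}$ on the right. Both bounds remain true with $U_n-P^2$ in place of $R_n$.*

A $\{0,1\}$-valued class with $L_2$ exponent $\alpha$ has $L_1$ exponent $\alpha/2$; see the proof of Lemma A.2. The worst-case remainder for such classes is therefore exactly $n^{-2/(2+\alpha)}$ for every $\alpha$.

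Part (b) also shows the limits of inequality (A.2) of Chen (2024), read as a statement about entropy. For $q=2$ and $\alpha<2$, its rate cannot be improved by removing the linear term or by shrinking the ball to radius $n^{-2}$. For $q<2$ or $\alpha>2$, the inequality fails.

Concordance kernels of risk scores obey a better bound.

**Theorem 3.3 (risk scores).**

*(a) The probabilistic bound: Let $\mathcal F$ be any class of real-valued scores, with or without ties, such that $\{r_f:f\in\mathcal F\}$ has $L_2$ exponent $\alpha$. For $u\ge1$, on an event of probability at least $1-e^{-u}$,*
$$\sup_{w\in\mathcal W}\sup_{f\in\mathcal F}|R_n(K_wr_f)|\lesssim\omega_n(\alpha)+u/n.$$

*(b) The lower bound: Under any null design, there is such a class, consisting of injective scores of $V$, for which*
$$E\sup_{f\in\mathcal F}|R_n(K_wr_f)|\gtrsim\omega_n(\alpha)$$
*for each fixed $w\in\mathcal W$ and all large $n$.*

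Under (C1), the remainders for all $p$ covariates, all scores and all weights are thus simultaneously $O_P\{\omega_n(\alpha)+(\log p)/n\}$. For one covariate, the worst-case remainder is $o(n^{-1/2})$ exactly when $\alpha<3$. For general binary comparisons, the corresponding range is $\alpha<2$.

## 4. Proof of Theorem 3.1

Throughout the proofs, a failure probability $O(e^{-u})$ is reduced to $e^{-u}$ by adding a constant to $u$.

### 4.1. Proof of (a)

Fix $k$, write $V=V_k$, and put $\ell_w(f)=P^2\{K_w(r_{f_k}-r_f)\}$. Since $\Gamma_k,\widehat\Gamma_k\in[0,1]$, we may assume that $\zeta$ is below a small constant.

**Examine the population loss.** Let $\pi(v)=\Pr(\widetilde A\le\widetilde T\mid V=v)$. By (A1), the mean of $K_w(Z,Z')$ given $V=v$ and $V'=v'$ is
$$\eta_w(v,v')=\frac1{\pi(v)\pi(v')}\int_{\mathcal T}w(t)G^2(t)S_k(t|v)S_k(t|v')\lambda_k(t|v)\,dt. \tag{3}$$
The score $f_k$ has no ties almost surely, and $r_f(v',v)\le1-r_f(v,v')$. Hence, for every measurable $f$ and bounded $w\ge0$,
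$$\ell_w(f)\ge E\big[r_{f_k}(V,V')\{1-r_f(V,V')\}\{\eta_w(V,V')-\eta_w(V',V)\}\big]\ge0, \tag{4}$$
where the last step uses (C2). Since $\ell_w$ is linear in $w$,
$$\ell_1(f)\le\ell_w(f)\le(\sup w)\,\ell_1(f)\qquad\text{if }w\ge1. \tag{5}$$

Let $M_f$ be the sum of $r_{f_k}(1-r_f)$ and its transpose. It is an indicator. Put $m_f(v)=EM_f(v,V')$. The density bound in (C2) gives
$$E\{|f_k(v)-f_k(V')|M_f(v,V')\}\ge\int_0^\infty\{m_f(v)-2t/b\}_+\,dt=\frac b4m_f^2(v).$$
By (3) and (C2), $\eta_1(v,v')-\eta_1(v',v)\gtrsim f_k(v)-f_k(v')$ whenever the right side is positive. Thus (4) yields
$$\|m_f\|_2^2\lesssim\ell_1(f). \tag{6}$$
A constant $f$ has $m_f=1$, so (6) also gives $P^2K_1\gtrsim1$.

The recruited law of $V$ is its population law reweighted by $\pi$. With $w_0=G^{-2}$, formula (3) therefore gives $\mathcal C_k(f)=P^2(K_{w_0}r_f)/P^2K_{w_0}$. By (4) and (5),
$$\Gamma_k=\ell_{w_0}(f_0)/P^2K_{w_0}\asymp\ell_1(f_0). \tag{7}$$

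**Examine the sampling error.** Consider $h=K_I(r_{f_k}-r_f)$ with $f\in\mathcal F_k$. Outside ties of $f_k$ we have $|h|\le M_f$, so $|\bar h|\le2m_f$.

By Lemma A.2(i), these kernels are covered by $\exp\{O(\zeta^{-\alpha/2})\}$ brackets of $L_1$ size $\zeta$ with ends in $[-1,1]$. Note that $\zeta^{-\alpha/2}\le n\zeta$. Apply Lemma A.1 with $s=\zeta$. Outside probability $O(e^{-u})$, every end satisfies
$$|(U_n-P^2)h^\pm|\lesssim\|\overline{h^\pm}\|_2\sqrt\zeta+\zeta .$$
For $h$ in the bracket, $\|\overline{h^\pm}-\bar h\|_2\le2\sqrt{2\zeta}$ and
$$(U_n-P^2)h^--\zeta\le(U_n-P^2)h\le(U_n-P^2)h^++\zeta.$$
Hence $|(U_n-P^2)h|\lesssim\|m_f\|_2\sqrt\zeta+\zeta$ for all $I$ and $f$. Lemma A.2(ii) extends this to all $w\in\mathcal W$. With $\widehat\ell(f)=U_n\{K_{\widehat w}(r_{f_k}-r_f)\}$, inequality (6) now gives
$$|\widehat\ell(f)-\ell_{\widehat w}(f)|\le\tfrac12\ell_1(f)+O(\zeta)\qquad\text{for all }f\in\mathcal F_k. \tag{8}$$

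**Combine the bounds.** We have
$$\widehat\Gamma_k\,U_nK_{\widehat w}=\widehat\ell(f_0)-\inf_f\widehat\ell(f).$$
By (5), (8) and $\widehat\ell(f_k)=0$, the infimum lies between $-O(\zeta)$ and $0$. Lemma A.1 gives $|(U_n-P^2)K_1|\lesssim\sqrt\zeta$. Since $K_1\le K_{\widehat w}\le W$, it follows that $U_nK_{\widehat w}\asymp1$. Now (5), (7) and (8) prove (2) for this $k$. A union bound finishes the proof.

### 4.2. Proof of (b)

Take $u=n\zeta_n$, so that $\zeta\le2\zeta_n$ and $pe^{-u}=\exp\{-n^{\alpha/(2+\alpha)}\}$. Choose $Q_0=2L$ and $Q_1=5L^2$. By (2), inactive covariates have $\widehat\Gamma_k\le2L\zeta_n$, and active ones have $\widehat\Gamma_k\ge3L\zeta_n$.

### 4.3. Proof of (c)

**Construct the models.** For $j\ge0$ and $1\le i\le N_j=\lceil\exp(2^{j\alpha/2})\rceil$, define on $(0,1]$
$$\phi_{ji}(x)=\mathbb I(x\le2^{-j})\operatorname{sign}\sin(2^{j+i}\pi x).$$
For fixed $j$, these functions have mean zero, are orthogonal, and have squared norm $2^{-j}$. Let $\mathcal F$ consist of $f_0$ and all scores $x_0+\phi_{ji}(x)$.

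Let the covariates be independent and uniform on $(0,1]$ in the population. Choose $k$ and $\phi=\phi_{ji}$, and put $f=X_{(0)}+\phi(X_{(k)})$ and $\tau=\tau_{\rm C}-\tau_{\rm A}$. Given $\mathbf X$, let $\widetilde T$ have the constant density $\sigma=(2+f)/(8\tau)$ on $\mathcal T$. Spread the remaining mass $(6-f)/8\ge1/2$ uniformly on $(\tau_{\rm C},\tau_{\rm C}+1)$.

**Examine the conditions.** The hazard on $\mathcal T$ is $\sigma/\{1-\sigma(t-\tau_{\rm A})\}$, whose derivative in $\sigma$ is at least 1. Given $V_l$ with $l\ne k$, the same formulas hold with $f_0$ in place of $f$.

Put $g_0=\inf_{\mathcal T}G$. Every subject is recruited with conditional probability at least $g_0$. The recruited covariates therefore have density at most $1/g_0$. Thus (C2) holds with $b=\min\{g_0,1/2,1/(8\tau)\}$, and (7) gives $\Gamma_l=0$ for $l\ne k$.

All scores with $j\ge m$ have $r_f=r_{f_0}$ outside a common set of $P^2$-probability at most $2^{1-m}/g_0$. They fit in one bracket of $L_2$ size $O(2^{-m/2})$. There are $\exp\{O(2^{m\alpha/2})\}$ other scores, which proves (C1).

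Write $\mu=2^{-j}$. For two population subjects with scores $f$ and $f'$, the conditional probabilities of $\{\widetilde T\in\mathcal T,\widetilde T<\widetilde T'\}$ and of its transpose differ by $(f-f')/8$. Hence
$$\Gamma_k\ge\tfrac18E\big[(f-f')\,\mathbb I\{f>f',\ X_{(0)}<X_{(0)}'\}\big]\ge3\mu/512.$$
For the last step, restrict to $\phi(X_{(k)})=1$, $\phi(X'_{(k)})\le0$ and $0<X'_{(0)}-X_{(0)}\le1/2$.

**Examine the likelihood ratio.** Let $\Pr_0$ and $E_0$ refer to the model with $\phi=0$. We may reveal $(\mathbf X,\widetilde T,\widetilde A,C)$ for every recruited subject. Since $\phi$ has mean zero, the overall recruitment probability is the same in all models.

The likelihood ratio of one subject is thus $1+\phi(X_{(k)})\chi$. Here $\chi=1/(2+X_{(0)})$ if $\widetilde T\in\mathcal T$, and $\chi=-1/(6-X_{(0)})$ otherwise. Under $\Pr_0$, the recruited $X_{(k)}$ is uniform and independent of $\chi$.

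Let $\mathcal L_k$ be the sample likelihood ratio averaged over $i\le N_j$. Orthogonality and $|\chi|\le1$ give
$$E_0\mathcal L_k^2\le1+(1+\mu)^n/N_j\le1+\exp(n\mu-\mu^{-\alpha/2}).$$
Choose the largest $\mu=2^{-j}\le1$ that does not exceed $\max\{n^{-2/(2+\alpha)},\log(p/d)/(2n)\}$. Then $n\mu\le\mu^{-\alpha/2}$ or $n\mu\le\frac12\log(p/d)$. In both cases $E_0\mathcal L_k^2\le2(p/d)^{1/2}$. By the Cauchy–Schwarz inequality,
$$\frac1p\sum_{k=1}^pE_0\{\mathcal L_k\mathbb I(k\in\widetilde{\mathcal I})\}\le\Big\{2(p/d)^{1/2}\,\frac{E_0|\widetilde{\mathcal I}|}p\Big\}^{1/2}\le\sqrt2\,(d/p)^{1/4}. \tag{9}$$
The left side is the probability of retaining the active covariate, averaged over $(k,i)$. Some pair therefore satisfies the claim. □

**Remark 4.1.** Under (A1), the gradient signal of Chen (2024) is $\rho_k=E(X_{(k)}-X'_{(k)}\mid\widetilde T\in\mathcal T,\widetilde T<\widetilde T')$. In the construction above, take $\phi=-\theta\phi_{01}$ with $\theta^2=\min\{1,\log(p/d)/(2n)\}$. Then $\rho_k\ge\operatorname{cov}(X_{(k)},f)/8=\theta/32$. The likelihood ratio has second moment at most $e^{n\theta^2}$, so (9) still holds. This is the usual root-$n$ barrier. The concordance gain of $f$ in this model is of order $\theta^2$, which explains why the threshold for $\Gamma_k$ can be below $n^{-1/2}$.

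## 5. Proof of Theorem 3.2

### 5.1. Proof of (a)

Put
$$\epsilon_j=2^{-j},\qquad \sigma_j=2^{j\alpha}/n,\qquad s_j=\sigma_j+u/n,\qquad a_j=2\epsilon_j\sigma_j^{-1/q}.$$
Let $j_0$ and $j_1$ be the largest integers with $2^{j_0(q+\alpha)}\le n$ and $2^{j_1\alpha}\le n$. Then $2\le a_{j_0}\lesssim1$ and $\sigma_{j_1}\asymp1$, and $a_j$ decreases geometrically.

By intersecting brackets, assign to each $h$ nested brackets $[h_j^-,h_j^+]$ with ends in $[-1,1]$ and widths $D_j$ satisfying $\|D_j\|_q\le\epsilon_j$. There are $\exp\{O(2^{j\alpha})\}$ possible sequences up to level $j$. Let $E_j=\{D_i\le a_i\text{ for }j_0\le i\le j\}$. Since $E_{j_0}$ is the whole space,
$$h=h_{j_0}^-+\sum_{j=j_0}^{j_1-1}\Big\{(h_{j+1}^--h_j^-)\mathbb I_{E_j}+(h-h_{j+1}^-)\mathbb I_{E_j\setminus E_{j+1}}\Big\}+(h-h_{j_1}^-)\mathbb I_{E_{j_1}}.$$

Apply Lemma A.1 at level $j$ with $s=s_j$. The total failure probability is $O(\sum_je^{-ns_j})=O(e^{-u})$. The term $h_{j_0}^-$ contributes $O(s_{j_0})$ to $|R_nh|$. The first term in braces is bounded by $a_j$, so it contributes $O(a_js_j)$.

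The second term in braces has the envelope $g_j=D_{j+1}\mathbb I_{E_j\setminus E_{j+1}}\le a_j$. Since $D_{j+1}>a_{j+1}$ on its support,
$$P^2g_j\le\epsilon_{j+1}^qa_{j+1}^{1-q}\lesssim a_j\sigma_j.$$
By (A.2)–(A.4), this term also contributes $O(a_js_j)$. The final term contributes at most $4a_{j_1}\lesssim a_{j_1}\sigma_{j_1}$. Consequently,
$$\sup_h|R_nh|\lesssim\frac un+n^{1/q-1}\sum_{j=j_0}^{j_1}2^{j\alpha(1-1/q-1/\alpha)}\lesssim\frac un+\nu_n(q,\alpha).$$

### 5.2. Proof of (b)

**Construct the class.** For $n\ge4$, divide $(0,1]$ into $n$ equal consecutive blocks. Put
$$m=\lfloor n/2\rfloor,\qquad c_i=\min\{1,n^{1/q}i^{-1/q-1/\alpha}\},\qquad l=5+\lceil2(1+q/\alpha)\log_2n\rceil.$$
In block $i$, choose one of its $2^l$ equal subintervals and call it $B_i$. Let $\mathcal R_n$ consist of all the resulting functions
$$r(v,v')=\phi(v)\psi(v'),\qquad\phi=\sum_{i\le m}c_i\mathbb I_{B_i},\qquad\psi=\sum_{i>m}\mathbb I_{B_i}.$$
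They satisfy $\|r\|_2\le2^{-l}\le n^{-2}$. Set $\mathcal R=\bigcup_n\mathcal R_n$.

**Examine the entropy.** Let $t=\lceil\epsilon^{-\alpha}\rceil$. If $t>n^2$, then $\log|\mathcal R_n|\le nl\lesssim t$.

Otherwise put $d_i=\lceil(1+q/\alpha)\log_2(t/i)\rceil\le l$ for $i\le t$, and $d_i=0$ for $i>t$. Let $B_i^*$ be the dyadic subinterval of block $i$ that contains $B_i$ and has relative length $2^{-d_i}$. Then $0\le r(v,v')\le\phi^*(v)$, where $\phi^*=\sum_{i\le m}c_i\mathbb I_{B_i^*}$, and
$$\|\phi^*\|_q^q\le\sum_{i\ge1}i^{-1-q/\alpha}2^{-d_i}\lesssim t^{-q/\alpha}\le\epsilon^q.$$
The logarithm of the number of possible $\phi^*$ is at most $\sum_id_i\lesssim t+\log(t^t/t!)\lesssim t$. These bounds are uniform in $n$.

Moreover, every member of $\bigcup_{n\ge N}\mathcal R_n$ lies below $\min\{1,N^{-1/\alpha}v^{-1/q-1/\alpha}\}$. This function has $L_q$ norm $O(N^{-1/(q+\alpha)})$. Taking $N=\lceil\epsilon^{-q-\alpha}\rceil$ covers $\mathcal R$ by $1+Ne^{O(t)}$ brackets of size $O(\epsilon)$. Thus $\mathcal R$ has $L_q$ exponent $\alpha$.

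**Examine the remainder.** Using only $V_1,\dots,V_n$, choose $B_i$ to contain a sample point whenever block $i$ does. Given these covariates, the conditional mean of $R_n(K_1r)$ is $(P^2K_1)R_nr$. Since $\phi$ and $\psi$ have disjoint supports,
$$R_nr\ge P_n\phi\,P_n\psi-P_n\phi\,P\psi-P\phi\,P_n\psi.$$

Put $\sigma=n^{-1}\sum_{i\le m}c_i$. Two given blocks are both occupied with probability at least $1-2/e>1/4$, so $E(P_n\phi\,P_n\psi)\ge\sigma/8$. Also,
$$EP_n\phi\le\sigma,\qquad P\phi\le\sigma/32,\qquad P\psi\le1/32,\qquad P_n\psi\le1.$$
Hence $ER_nr\ge\sigma/16$. The same calculation applies to $U_n-P^2$.

Finally, $c_i=1$ for $i\le n^{\alpha/(q+\alpha)}$, and $c_i\ge n^{-1/\alpha}$ for all $i\le m$. If $1/q+1/\alpha=1$, the terms with $i>n^{\alpha/(q+\alpha)}$ form a harmonic sum. In all three cases $\sigma\gtrsim\nu_n(q,\alpha)$.

For a binary class, replace $c_i$ by $\mathbb I(i\le n^{\alpha/(q+\alpha)})\le c_i$. The entropy bounds remain valid, and $\sigma\gtrsim n^{-q/(q+\alpha)}$. □

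## 6. Proof of Theorem 3.3

### 6.1. Proof of (a)

The improvement comes from Lemma A.3. If an ordering is known except on a fraction $\epsilon^2$ of pairs, then all its level sets are known up to probability $O(\epsilon)$. We use this to control the few subjects involved in many undecided comparisons.

By Lemma A.2(ii), it suffices to consider $\mathcal H=\{K_Ir_f\}$. These kernels are indicators and vanish on the diagonal. By Lemma A.2(i), $\mathcal H$ has $L_2$ exponent $\alpha$ and $L_1$ exponent $\alpha/2$. If $u\ge n^{\alpha/(2+\alpha)}$, Theorem 3.2(a) with $q=1$ already gives the claim. Assume that $u$ is smaller.

Let $J$ be the largest integer with $2^{J(1+\alpha)}\le n$. For $0\le j\le J$, put $\epsilon_j=2^{-j}$ and $s_j=(2^{j\alpha}+u)/n$. Since $2/(2+\alpha)>1/(1+\alpha)$,
$$s_j\le2\epsilon_j,\qquad s_J\asymp\epsilon_J,\qquad\sum_{j\le J}s_j\lesssim\epsilon_J,\qquad \frac1n\sum_{j\le J}2^{j(\alpha-1)}\asymp\omega_n(\alpha). \tag{10}$$
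At level $j$ we apply Lemma A.1, with $s=s_j$, to $\exp\{O(2^{j\alpha})\}$ functions. All the bounds below hold together outside probability $O(e^{-u})$.

**Examine the sections.** Let $\mathcal S$ consist of all $h(z,\cdot)$ and $h(\cdot,z)$ with $h\in\mathcal H$. Each is the indicator of a set $\{f<c\}$ or $\{f>c\}$ intersected with interval conditions on $A$, $Y$ and $\Delta$. By Lemma A.3, $\mathcal S$ is covered by $\exp\{O(\epsilon^{-\alpha})\}$ brackets of sets with $L_1(P)$ size $\epsilon$.

Approximate each section successively by the lower ends of its $\epsilon_j$-brackets. The increment at level $j$ is bounded by 1 and has squared $L_2$ norm $O(\epsilon_j)$. The width of the last bracket has $P_n$-mean and $P$-mean $O(\epsilon_J)$. By (A.3) and (10),
$$\Xi:=\sup_{g\in\mathcal S}|(P_n-P)g|\lesssim\sum_{j\le J}\sqrt{\epsilon_js_j}\lesssim n^{-1/2}\sum_{j\le J}2^{j(\alpha-1)/2}+\sqrt{u/n}. \tag{11}$$

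**Decompose the kernels.** Cover $\mathcal H$ by brackets with binary ends and $L_2$ size $\epsilon_j$, and pick a member of $\mathcal H$ in each. For $h\in\mathcal H$, let $h_j$ be the representative and $D_j$ the width of its bracket. Then $h=h_0+\sum_{j\le J}g_j$, where
$$g_j=h_{j+1}-h_j\quad(j<J),\qquad g_J=h-h_J.$$
Put $H_j=\max(D_j,D_{j+1})$ for $j<J$, and $H_J=D_J$. Thus $|g_j|\le H_j$ and $P^2H_j\le2\epsilon_j^2$. Define
$$B_j=\{z:\bar H_j(z)>\epsilon_j^2/s_j\}.$$
There are $\exp\{O(2^{j\alpha})\}$ possibilities for $H_j$ and $B_j$, and also for $g_j$ if $j<J$. Markov's inequality gives $P(B_j)\le4s_j$, and (A.3) then gives $P_n(B_j)\lesssim s_j$.

**Examine pairs outside $B_j$.** Let $g_j^\circ$ and $H_j^\circ$ be $g_j$ and $H_j$ multiplied by the indicator of $B_j^c\times B_j^c$. Then $\overline{H_j^\circ}\le\epsilon_j^2/s_j$ everywhere. For $j<J$, inequality (A.1) gives
$$|R_ng_j^\circ|\lesssim\epsilon_js_j+(\epsilon_j^2/s_j)^{1/2}s_j^{3/2}+s_j^2\lesssim\epsilon_js_j. \tag{12}$$
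The same calculation gives $|R_nH_J^\circ|\lesssim\epsilon_Js_J$. By (A.3),
$$P_n\overline{H_J^\circ}\lesssim\epsilon_J^2+(\epsilon_J^2/s_J)s_J\lesssim\epsilon_Js_J.$$
The envelope inequality (A.4) therefore extends the bound $|R_ng_j^\circ|\lesssim\epsilon_js_j$ to $j=J$.

**Examine pairs meeting $B_j$.** We have
$$g_j-g_j^\circ=g_j\{\mathbb I_{B_j}(z)+\mathbb I_{B_j}(z')-\mathbb I_{B_j}(z)\mathbb I_{B_j}(z')\}.$$
For a kernel $e$ that vanishes on the diagonal, (1) reads
$$R_ne=(P_n-P)^{\otimes2}e+\frac{P_n^{\otimes2}e}{n-1}.$$
In the first two terms of $g_j-g_j^\circ$, integrate the unrestricted variable first. Each section of $g_j$ is a difference of two members of $\mathcal S$. Each of these terms therefore has remainder at most
$$2\Xi\,(P_n+P)(B_j)+P_n(B_j)/(n-1).$$
The third term has remainder at most $2\{(P_n+P)(B_j)\}^2$. Hence
$$|R_n(g_j-g_j^\circ)|\lesssim s_j(\Xi+s_j). \tag{13}$$

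**Combine the bounds.** By (A.2), $|R_nh_0|\lesssim s_0$. Summing (12) and (13) and using (10) gives
$$\sup_h|R_nh|\lesssim\omega_n(\alpha)+u/n+\epsilon_J\Xi.$$
Now $\epsilon_J\asymp n^{-1/2}2^{J(\alpha-1)/2}$. By (11),
$$\epsilon_J\Xi\lesssim\frac{2^{J(\alpha-1)/2}}n\sum_{j\le J}2^{j(\alpha-1)/2}+\epsilon_J^2+\frac un\lesssim\omega_n(\alpha)+\frac un$$
in each of the cases $\alpha<1$, $\alpha=1$ and $\alpha>1$.

### 6.2. Proof of (b)

**Construct the class.** For $j\ge1$, call $(2^{-j},2^{1-j}]$ band $j$. Divide each of its two halves into $t_j=\lceil2^{j\alpha}\rceil$ cells of length $\pi_j=2^{-j-1}/t_j$. Let $\mathcal F$ consist of the scores
$$f(v)=v-3j+e(v)\qquad\text{for }v\text{ in band }j,$$
where $e\in\{0,1,2\}$ is constant on cells and vanishes on all but finitely many of them.

These scores are injective, and they agree on comparisons between different bands. Specifying $e$ on the first $m$ bands determines $r_f$ outside a set of probability at most $4^{-m}$. There are $\exp\{O(2^{m\alpha})\}$ such specifications, so the class has $L_2$ exponent $\alpha$.

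**Choose two scores from the data.** Put $\widetilde K(o,o')=K_w(o,o')-K_w(o',o)$ and $\xi(o)=E\widetilde K(o,O')$. The variable $\xi(O)$ is bounded and centered. It has positive variance, because
$$E\{\xi(O)\min(Y,\tau_{\rm C})\}=E\big[K_w(O,O')\{\min(Y,\tau_{\rm C})-\min(Y',\tau_{\rm C})\}\big]<0.$$

Consider only the bands with $n\pi_j\ge1$. For a cell $c$ in the left half and a cell $c'$ in the right half of band $j$, define
$$S_c=\sum_i\xi(O_i)\mathbb I(V_i\in c),\qquad N_{c'}=\sum_i\mathbb I(V_i\in c'),\qquad T_{c'}=N_{c'}-n\pi_j.$$
Let $B_j$ be the union of the left cells with $S_c>0$. Let $B_j'$ be the union of the right cells with $T_{c'}>0$.

Let $f$ have $e=2$ on each $B_j$, $e=1$ on each $B_j'$, and $e=0$ elsewhere. Let $g$ be the score with the values 1 and 2 exchanged. Only comparisons between $B_j$ and $B_j'$ change. Since $R_n$ is invariant under transposing a kernel,
$$R_n(K_wr_f)-R_n(K_wr_g)=\sum_jR_n(\widetilde K\,\mathbb I_{B_j\times B_j'}). \tag{14}$$

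**Examine the difference.** Condition on all $V_i$ and on the outcomes of the subjects in left halves. This fixes $B_j$ and $B_j'$. By (1) and $E\xi(O)=0$, the $j$th term of (14) has conditional mean
$$P_n(\xi\mathbb I_{B_j})\Big\{\frac n{n-1}P_n(B_j')-P(B_j')\Big\}\ge\frac1{n^2}\sum_{c,c'}(S_c)_+(T_{c'})_+. \tag{15}$$

Suppose that $S$ is a sum of independent, centered, uniformly bounded variables whose total variance $\sigma^2$ is bounded away from zero. Then $ES^4\lesssim\sigma^4$, and Hölder's inequality gives $ES_+=E|S|/2\gtrsim\sigma$. In particular, $E(T_{c'})_+\gtrsim\sqrt{n\pi_j}$.

Given $N_{c'}$, the variable $S_c$ is such a sum of $n-N_{c'}$ terms, each with variance at least $\pi_jE\xi^2$. Thus $E\{(S_c)_+\mid N_{c'}\}\gtrsim\sqrt{n\pi_j}$ when $N_{c'}\le n/2$. Since $\pi_j\le1/4$,
$$E\{(T_{c'})_+\mathbb I(N_{c'}>n/2)\}\le\frac4nET_{c'}^2\le4\pi_j\le4n^{-1/2}\sqrt{n\pi_j}.$$
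It follows that $E\{(S_c)_+(T_{c'})_+\}\gtrsim n\pi_j$ for large $n$, uniformly over the bands considered.

Every $j\ge1$ with $2^{j(1+\alpha)}\le n/4$ satisfies $n\pi_j\ge1$. Hence (14) and (15) give
$$2E\sup_{f\in\mathcal F}|R_n(K_wr_f)|\gtrsim\frac1n\sum_{j:\,n\pi_j\ge1}t_j^2\pi_j\gtrsim\frac1n\sum_{j\ge1:\,2^{j(1+\alpha)}\le n/4}2^{j(\alpha-1)}\asymp\omega_n(\alpha).\qquad\square$$

## 7. Discussion

The exponent $2/(2+\alpha)$ in Chen (2024) is exact in two worst-case senses. It governs screening by concordance gain under (A1), (C1) and (C2), and it governs the Hoeffding remainder for binary comparison rules. For comparisons induced by risk scores, the remainder improves to $\omega_n(\alpha)$ and no further.

The lower bounds show what an entropy condition alone can guarantee. Particular classes, such as smooth or parametric ones, may allow faster rates. Theorem 3.1 needs a baseline score and excludes crossing hazards. Because the gain is quadratic in the effect size in Remark 4.1, its faster rate does not imply greater power than the gradient statistic against every alternative. We have not studied the cost of maximizing the empirical C-index or its numerical performance.

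## Appendix. Technical lemmas

For a kernel $h$, put $\beta^2(h)=\sup_z\overline{h^2}(z)$. We use Theorem 3.3 of Giné et al. (2000), combined with the decoupling inequality of de la Peña and Montgomery-Smith (1995), in the following form. There is a universal $L$ such that every symmetric kernel $g$ with $\bar g=0$ satisfies, for $x>0$,
$$\Pr\Big\{\Big|\sum_{i\ne j}g(Z_i,Z_j)\Big|>x\Big\}\le L\exp\Big[-\frac1L\min\Big\{\frac{x^2}{n^2\|g\|_2^2},\frac x{n\|g\|_2},\frac{x^{2/3}}{\{n\beta^2(g)\}^{1/3}},\frac{x^{1/2}}{\|g\|_\infty^{1/2}}\Big\}\Big].$$
Here we have bounded the operator norm in their statement by $\|g\|_2$.

**Lemma A.1.** *Let $s\ge1/n$. Take fixed families of $\exp\{O(ns)\}$ kernels $h$ and bounded functions $\varphi$ of one observation. With probability at least $1-e^{-ns}$, all of them satisfy*
$$|R_nh|\lesssim\|h\|_2s+\beta(h)s^{3/2}+\|h\|_\infty s^2, \tag{A.1}$$
$$|R_nh|\lesssim\|h\|_\infty s, \tag{A.2}$$
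$$|(P_n-P)\varphi|\lesssim\|\varphi\|_2\sqrt s+\|\varphi\|_\infty s,\qquad P_n|\varphi|\lesssim P|\varphi|+\|\varphi\|_\infty s. \tag{A.3}$$
*In addition, any kernels with $|h|\le g$ satisfy the deterministic bound*
$$|R_nh|\le R_ng+2P_n\bar g. \tag{A.4}$$

*Proof.* The remainder $R_nh$ is the U-statistic of
$$\tfrac12\{h(z,z')+h(z',z)-\bar h(z)-\bar h(z')\}+P^2h.$$
This kernel is symmetric and degenerate, and each of its three norms is at most a constant times that of $h$. The inequality above and a union bound give (A.1).

Bound (A.2) follows from (A.1) if $s\le1$, and from $|R_nh|\le4\|h\|_\infty$ otherwise. Bound (A.3) is Bernstein's inequality, together with $\|\varphi\|_2^2\le\|\varphi\|_\infty P|\varphi|$. Finally, (1) gives $|R_nh|\le U_ng+P_n\bar g+P^2g=R_ng+2P_n\bar g$. □

**Lemma A.2.** *(i) If $\{r_f:f\in\mathcal F\}$ has $L_2$ exponent $\alpha$, then the kernels $K_Ir_f$ are covered by $\exp\{O(\epsilon^{-\alpha})\}$ brackets with binary ends, $L_2$ size $\epsilon$ and $L_1$ size $\epsilon^2$.*

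*(ii) For every finite signed measure $\nu$ on pairs, every kernel $r$ and every $w\in\mathcal W$,*
$$\Big|\int K_wr\,d\nu\Big|\le W\sup_I\Big|\int K_Ir\,d\nu\Big|.$$

*Proof.* For a bracket containing binary functions, replace $h^-$ by $\mathbb I(h^->0)$ and $h^+$ by $\mathbb I(h^+\ge1)$. This keeps its binary members and does not increase its width. Its $L_1$ size is then the square of its $L_2$ size. Under any law on the line, a quantile partition covers the intervals by $O(\eta^{-2})$ brackets of $L_1$ size $\eta$. Taking products of brackets proves (i).

For (ii), write $w=w(\tau_{\rm A}+)+w_+-w_-$. Here $w_\pm\ge0$ are nondecreasing, and $\sup w_++\sup w_-$ is the total variation of $w$. Then $w_\pm=\int_0^{\sup w_\pm}\mathbb I(w_\pm>c)\,dc$, and each set $\{w_\pm>c\}$ is an interval. Apply Fubini's theorem. □

**Lemma A.3.** *Let $0<\epsilon\le1$. Suppose that $\{r_f:f\in\mathcal F\}$ is covered by $N$ brackets of $L_2(P^2)$ size $\epsilon$. Then the sets $\{f<c\}$ and $\{f\le c\}$, with $f\in\mathcal F$ and $c\in\mathbb R$, are covered by at most $2N/\epsilon$ brackets of $L_1(P)$ size $7\epsilon$.*

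*Proof.* Take one bracket with binary ends and width $D$, so that $P^2D\le\epsilon^2$. The set $B=\{\bar D>\epsilon\}$ has $P(B)\le2\epsilon$. Regard scores as functions of $z$, and define
$$F_f^-(z)=P\{f<f(z)\}=Pr_f(z,\cdot),\qquad F_f^+(z)=P\{f\le f(z)\}=1-Pr_f(\cdot,z).$$
Fix a score $g$ with $r_g$ in the bracket. If $r_f$ is also in it, then $|F_f^\pm-F_g^\pm|\le\epsilon$ outside $B$.

Let $S$ be $\{f<c\}$ or $\{f\le c\}$. If $z\in S$, then $F_f^+(z)\le P(S)$. If $z\notin S$, then $F_f^-(z)\ge P(S)$. With $i=\lfloor P(S)/\epsilon\rfloor$, it follows that
$$\{F_g^-<(i-1)\epsilon\}\setminus B\ \subseteq\ S\ \subseteq\ \{F_g^+\le(i+2)\epsilon\}\cup B.$$
The randomized probability integral transform of $g(Z)$ is uniform and lies between $F_g^-(Z)$ and $F_g^+(Z)$. Hence $P(F_g^+\le t)\le t$ for $t\ge0$, and $P(F_g^-<t)\ge t$ for $t\le1$. The displayed bracket therefore has size at most $3\epsilon+2P(B)\le7\epsilon$. There are at most $2/\epsilon$ values of $i$. □

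## References

Arcones, M.A., Giné, E., 1993. Limit theorems for U-processes. Ann. Probab. 21, 1494–1542.

Barut, E., Fan, J., Verhasselt, A., 2016. Conditional sure independence screening. J. Amer. Statist. Assoc. 111, 1266–1277.

Birgé, L., Massart, P., 1993. Rates of convergence for minimum contrast estimators. Probab. Theory Related Fields 97, 113–150.

Chen, L.-P., 2024. Feature screening via concordance indices for left-truncated and right-censored survival data. J. Statist. Plann. Inference 232, 106153.

Chen, X., Kato, K., 2020. Jackknife multiplier bootstrap: finite sample approximations to the U-process supremum with applications. Probab. Theory Related Fields 176, 1097–1163.

Clémençon, S., Lugosi, G., Vayatis, N., 2008. Ranking and empirical minimization of U-statistics. Ann. Statist. 36, 844–874.

de la Peña, V.H., Montgomery-Smith, S.J., 1995. Decoupling inequalities for the tail probabilities of multivariate U-statistics. Ann. Probab. 23, 806–816.

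Fan, J., Lv, J., 2008. Sure independence screening for ultrahigh dimensional feature space. J. R. Stat. Soc. Ser. B 70, 849–911.

Giné, E., Latała, R., Zinn, J., 2000. Exponential and moment inequalities for U-statistics. In: High Dimensional Probability II. Birkhäuser, Boston, pp. 13–38.

Han, Q., 2022. Multiplier U-processes: sharp bounds and applications. Bernoulli 28, 87–124.

Hartman, N., Kim, S., He, K., Kalbfleisch, J.D., 2023. Concordance indices with left-truncated and right-censored data. Biometrics 79, 1624–1634.

Heller, G., Seshan, V.E., Moskowitz, C.S., Gönen, M., 2017. Inference for the difference in the area under the ROC curve derived from nested binary regression models. Biostatistics 18, 260–274.

Hong, H.G., Kang, J., Li, Y., 2018. Conditional screening for ultra-high dimensional covariates with survival outcomes. Lifetime Data Anal. 24, 45–71.

Ingster, Y.I., Suslina, I.A., 2003. Nonparametric Goodness-of-Fit Testing Under Gaussian Models. Springer, New York.

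Ma, Y., Li, Y., Lin, H., Li, Y., 2017. Concordance measure-based feature screening and variable selection. Statist. Sinica 27, 1967–1985.

Mammen, E., Tsybakov, A.B., 1999. Smooth discrimination analysis. Ann. Statist. 27, 1808–1829.

Nolan, D., Pollard, D., 1987. U-processes: rates of convergence. Ann. Statist. 15, 780–799.

Ossiander, M., 1987. A central limit theorem under metric entropy with $L_2$ bracketing. Ann. Probab. 15, 897–919.

Sherman, R.P., 1994. Maximal inequalities for degenerate U-processes with applications to optimization estimators. Ann. Statist. 22, 439–459.

van de Geer, S.A., 2000. Empirical Processes in M-Estimation. Cambridge University Press, Cambridge.
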